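# Which Properties of a Low Rank Probability Matrix Can Be Estimated from a Sublinear Sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive semidefinite $M\times M$ probability matrix of constant rank can be learned from $\Theta(M)$ samples. At rank 1, every uniformly continuous label-invariant property can be estimated from $O(M/\log M)$ samples. At rank 2, some basic properties already require $\Omega(M)$. We determine which properties remain sublinear.

Call two matrices $N$-twins if color refinement fails to distinguish them after each word of probability above $1/N$ receives its own color. For every such property and every $N\gtrsim M/\log M$, the optimal error from $N$ samples is half the largest difference in the property between twins, up to constant factors in $N$ and an arbitrarily small additive term. We assume nothing about the marginals or the conditioning of the matrix.

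One consequence is a gap: a property that is unchanged by splitting words into equal copies takes either $O(M/\log M)$ or $\Theta(M)$ samples. Another is that the linear lower bound for the entropy rate of a two-state hidden Markov model depends on a symmetry. If the two states differ in how rare their words are, $O(M/\log M)$ observations suffice.

## 1 Introduction

Suppose that pairs of words are drawn independently from an unknown $M\times M$ probability matrix $B$ of low rank, and that we see far fewer than $M$ pairs. Most words never appear, and $B$ cannot be learned. What do the data still determine? Can we estimate the mutual information between the two words, or the probability of the densest half of the vocabulary? Is there a rule that decides all such questions?

For rank 1 the answer is known. From $O(M/\log M)$ samples one can recover the distribution up to relabeling, and hence all of its continuous label-invariant properties [VV11a]. Huang, Kakade, Kong and Valiant [HKKV18] pointed out that this fails at rank 2, where even detecting a dependence between the two words costs as much as learning. They proved a similar lower bound for hidden Markov models (HMMs), and asked broadly when testing is easier than learning in structured settings.

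We ask instead which *properties* are easier than learning in their model, and give a complete answer for continuous label-invariant properties. The algorithm of [HKKV18] starts by binning words according to their marginal probabilities. One can continue by splitting each bin according to how often its words co-occur with each other bin, until nothing changes. This is the color refinement procedure from graph isomorphism. We show that, in the worst case, a sublinear sample reveals exactly the frequent words and the outcome of this refinement. It does so even though most individual words cannot be placed in their bins.

### 1.1 Problem Formulation

- $\mathcal B_{M,R}$ is the set of positive semidefinite (p.s.d.) matrices of rank at most $R$, indexed by $M$ words, whose entries are nonnegative and sum to 1. It contains the matrices $PWP^\top$ with $W$ p.s.d. studied in [HKKV18]. The marginal of word $i$ is $\rho_i=\sum_jB_{ij}$.
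- We observe $N$ independent pairs $(i,j)$ drawn from $B\in\mathcal B_{M,R}$.
- A *property* is a function $F:\mathcal B_{M,R}\to\mathbb R$ that is invariant under relabeling the words and satisfies $|F(B)-F(B')|\le\kappa(\|B-B'\|_1)$. Its *modulus* $\kappa$ is nondecreasing and tends to 0 at 0.
- $\mathrm{err}_F(N)$ is the infimum of the $\alpha$ for which some $N$-sample estimator is within $\alpha$ of $F(B)$ with probability at least $2/3$, for every $B\in\mathcal B_{M,R}$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the entrywise norm, and $P_V,P_V^\perp$ for the projections onto a subspace and its complement. $\mathrm{Gram}(x)$ is the matrix $(\langle x_i,x_j\rangle)_{ij}$. When comparing matrices up to relabeling, we allow padding by null words of marginal 0. Padding does not lower the optimal distance, since two words matched to padding can be matched to each other at no extra cost.

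### 1.2 Main Results

A partition $\mathcal P$ of the words is *equitable* for $B$ if, for any two classes $c,c'$, the sum $\sum_{j\in c'}B_{ij}$ is the same for all $i\in c$. The *average* $B^{\mathcal P}$ replaces each entry by the mean of its block $c\times c'$.

**Definition 1.1.** Matrices $B,B'\in\mathcal B_{M,R}$ are *$N$-twins* if, after relabeling, there is a partition that is equitable for both, gives them the same average, and has every word of marginal above $1/N$ as a singleton class. Set
$$\omega_F(N)=\sup\{|F(B)-F(B')|:\ B,B'\text{ are $N$-twins}\}.$$

Without the condition on singletons, this is fractional isomorphism [RSU94]. The function $\omega_F$ is nonincreasing, and its definition involves no sampling.

**Theorem 1.2 (Characterization).** *For every $R$, modulus $\kappa$ and $\epsilon>0$ there is a constant $C$ such that, for all $M\ge2$, all properties $F$ with modulus $\kappa$, and all $N\ge CM/\log M$,*
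$$\tfrac12\,\omega_F(40RN)-\epsilon\ \le\ \mathrm{err}_F(N)\ \le\ \tfrac12\,\omega_F(N/C)+\epsilon .$$
*The left inequality needs only $N\ge C$.*

The range of $N$ is optimal. At rank 1 twins are equal, so $\omega_F=0$, yet estimating the distance to uniformity takes $\Omega(M/\log M)$ samples [VV11b].

The upper bound comes from one algorithm that serves all properties.

**Theorem 1.3 (Recovery).** *For every $R$ and $\epsilon>0$ there are a constant $C$ and a polynomial time algorithm with the following guarantee. Given $N\ge CM/\log M$ samples from $B\in\mathcal B_{M,R}$, it returns a matrix $B^{\rm out}$. With probability at least $0.9$, there are $\tilde B\in\mathcal B_{M,R}$ and an equitable partition $\mathcal P$ of $\tilde B$, in which all words of marginal above $C/N$ are singletons, such that up to relabeling*
$$\|\tilde B-B\|_1\le\epsilon\qquad\text{and}\qquad\|\tilde B^{\mathcal P}-B^{\rm out}\|_1\le\epsilon .$$

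These results concern the dependence on $M$. Our constants grow rapidly with $R$ and $1/\epsilon$, and we make no claim about the time needed to compute an estimate of an arbitrary $F$ from the output.

#### 1.2.1 Topic Models and Hidden Markov Models

In the hard instances of [HKKV18] all marginals are equal, so refinement never starts. Suppose instead that one of two topics favors rarer words. The first round separates words by frequency. The second separates them by the frequencies of their partners, which determines their topic proportions.

Call $\phi:\mathbb R\to[-1,1]$ a *score* if it is 1-Lipschitz, and set $\phi(\log0)=0$.

**Corollary 1.4.** *Let $B\in\mathcal B_{M,R}$. Suppose that, for some unknown scores $\phi_1,\dots,\phi_R$, the matrix $\big(\sum_{i,j}B_{ij}\phi_a(\log\rho_i)\phi_b(\log\rho_j)\big)_{ab}$ has least eigenvalue at least $\alpha>0$. Then $O_{R,\alpha,\epsilon}(M/\log M)$ samples suffice to recover $B$ itself, up to relabeling, with $\ell_1$ error $\epsilon$ and probability $0.9$.*

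**Proposition 1.5.** *Consider a stationary two-state HMM that changes state with probability $1/4$ and has emission distributions $p,q$ on $M$ words. Let $\rho=(p+q)/2$, and suppose that $|\sum_i(p_i-q_i)\phi(\log\rho_i)|\ge\alpha$ for some score $\phi$. Then $O_{\alpha,\epsilon}(M/\log M)$ consecutive observations suffice to estimate the entropy rate within $\epsilon$ with probability $2/3$.*

Without the hypothesis on $\phi$, the same problem needs $\Omega(M)$ observations [HKKV18].

#### 1.2.2 Testing vs. Learning

Call $F$ *scale-free* if it is defined on $\bigcup_M\mathcal B_{M,R}$ with a single modulus, and is unchanged when every word is split into the same number of equal copies.

**Corollary 1.6 (Gap).** *Let $F$ be scale-free. If $F(B)=F(B^{\mathcal P})$ whenever $\mathcal P$ is equitable for $B$, then $F$ can be estimated to every fixed accuracy from $O(M/\log M)$ samples. Otherwise, estimating $F$ to any sufficiently small fixed accuracy takes $\Theta(M)$ samples.*

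Three examples at small fixed accuracy and rank $R\ge2$ are checked in Appendix C.

1. The densest sub-vocabulary value $\max_S\big(\sum_{i,j\in S}B_{ij}-|S|/M\big)$ takes $O(M/\log M)$ samples.
2. Mutual information takes $\Theta(M)$ samples in general, and $O(M/\log M)$ under the hypothesis of Corollary 1.4.
3. Properties that are not scale-free realize every rate between $M/\log M$ and $M$.

### 1.3 Related Work

**Low Rank Distributions.** Linear-sample learning is due to [HKKV18]. Jain and Orlitsky [JO20] obtained nearly optimal dependence on rank and accuracy for general low rank matrices. For a general property of these matrices, the best previous upper bound we know of is to learn $B$. Linear lower bounds for particular properties follow from community detection [MNS15].

**Sublinear Sample Estimation.** Theorem 1.2 is in the spirit of P. Valiant's canonical tester [Val11]. Theorem 1.3 extends recovery up to relabeling [VV11a, HJW18] beyond rank 1. Lemma A.1 is a variant of the linear estimators with polynomially large coefficients in [VV11b, OSW16]. Applied directly to the $M^2$ pairs, these methods use $M^2/\log M$ samples.

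**Trees and Color Refinement.** It is known that tree counts capture exactly color refinement, for graphs [Dvo10] and for kernels and graphons [BR11, GR22]. Bollobás and Riordan [BR11] relate this to the local structure of sparse random graphs, and Dan [Dan26] studies the limits of tree statistics in two-sample testing. This connection is the idea behind our lower bound. It does not by itself give the upper bound, because with arbitrary marginals the tree counts can be dominated by words of negligible total probability.

**Sampling Edges.** Levin and Chandrasekaran [LC25] characterize graph parameters that can be estimated from a constant number of sampled edges. Fei [Fei26] gives nearly tight bounds for testing particular properties of the support of an edge distribution, including bipartiteness and tree-freeness.

## 2 Recovery Algorithm

Write $B=\mathrm{Gram}(x)$ with *word vectors* $x_i\in\mathbb R^R$. The sum $\mathbf e=\sum_ix_i$ is a unit vector, and $\rho_i=\langle x_i,\mathbf e\rangle\le|x_i|$. For non-null words put $u_i=x_i/\rho_i$. The stochastic matrix $(B_{ij}/\rho_i)$ has rank at most $R$, and hence trace at most $R$. Together with Cauchy–Schwarz, this gives
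$$\sum_i\rho_i|u_i|^2\le R,\qquad\sum_{i\in S}|x_i|\le\sqrt{R\,\rho(S)}.\tag{1}$$
Thus, if $\sum_i|x_i-x_i'|\le d$, then
$$\|\mathrm{Gram}(x)-\mathrm{Gram}(x')\|_1\le d\,(2\sqrt R+d).\tag{2}$$

Given a partition $\mathcal P$, let $\bar x_i$ be the mean word vector of the class of $i$, so that $B^{\mathcal P}=\mathrm{Gram}(\bar x)$. Equitability says that $x_i-\bar x_i\perp\bar x_j$ for all $i,j$. Equivalently,
$$\mathcal P\text{ is equitable}\iff\text{some subspace $V$ satisfies }P_Vx_i=\bar x_i\text{ for all }i.\tag{3}$$
So color refinement grows a subspace. It bins words by $P_Vx_i$, adds the bin sums to $V$, and stops within $R$ rounds.

There are three obstacles to running this process on a sample.

1. *Most words are unseen, so we cannot bin them.* For a function $g$ on words, let $m(g)=\sum_ig(i)x_i$. Then
$$\langle m(g),m(g')\rangle=g^\top Bg',\qquad\langle u_i,m(g)\rangle=\mathbb E[g(j)\mid i],\qquad|m(g)|\le\|g\|_\infty.\tag{4}$$
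Only the $R$-dimensional vector $m(g)$ matters for later rounds. We may therefore replace the indicator of a bin by a very noisy, nearly unbiased estimate, whose noise cancels in the sum.
2. *The $u_i$ are unbounded,* and our estimates are accurate only on a bounded range. We control this through the middle identity in (4).
3. *A sample certifies only approximate equitability,* while twins must be exact. We round to exact twins while preserving both rank and nonnegativity.

The algorithm maintains functions $g_1,\dots,g_k$, called *probes*. They represent $v_a=m(g_a)$ and $V=\mathrm{span}(v_1,\dots,v_k)$. New probes are chosen greedily, as in the cut decomposition of [FK99]. We use the theorem of Alon and Naor [AN06]: for any real matrix $\Gamma$, one can find in deterministic polynomial time sign vectors $\sigma,\sigma'$ for which $\sigma^\top\Gamma\sigma'$ is at least an absolute constant times its maximum.

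Section 3.1 fixes the parameters $\delta,t,D,C_0$, the scales $r_s$, the function $h$, the points $\zeta_b$ and the polynomials $q_b$. A *batch* is a set of $n=\lceil C_0N_0\rceil$ new samples, and $\hat B$ is its symmetrized empirical distribution.

> **Algorithm 1.** Input: $R$, a threshold $N_0\ge M/\log M$, and sample access to $B$.
>
> **Step 1 (Frequent words).** Draw a batch, and let $\hat\rho_i$ be the fraction of its pairs with first word $i$. Put $\mathcal H=\{i:\hat\rho_i\ge1/(2N_0)\}$ and $\mathcal A=\{i:\hat\rho_i\ge M^{-1/2}\}$. Starting from the single probe $g_1=\mathbf 1$, call Extend on the indicators of the words in $\mathcal H$ until it fails.
>
> **Step 2 (Refining the bins).** For each scale $s$, draw $\mathrm{Poi}(1/(tr_s))$ new samples. Let $j_1,\dots,j_X$ be the second words of those whose first word is $i$. For each *bin* $c=(s,b)$, set
> $$Y_c(i)=h(X)\,\tilde q_b(j_1,\dots,j_D),$$
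> where $\tilde q_b$ replaces each monomial $z_{a_1}\cdots z_{a_d}$ of $q_b$ by $g_{a_1}(j_1)\cdots g_{a_d}(j_d)$. Set $Y_c(i)=0$ if $X<D$ or $i\in\mathcal A$. Call Extend on $(Y_c)$. If it succeeds, repeat Step 2.
>
> **Step 3 (Output).** Draw a batch, and let $\hat T\hat T^\top$ be the Cholesky factorization of $(g_a^\top\hat Bg_{a'})$. Form a list $y$ of vectors in $\mathbb R^k$ as follows. For each $i\in\mathcal A$, include $\hat T^{-1}((\hat Bg_a)_i)_a$. For each bin $c=(s,b)$, include $n_c=\lfloor\max(Y_c^\top\hat B\mathbf 1,0)/r_s\rfloor$ copies of $y_c=r_s\hat T^{-1}\zeta_b$. Return $y$ and $B^{\rm out}=\mathrm{Gram}(y)$.
>
> **Extend$((Y_c))$.** Draw a batch. Compute $\hat G=(g_a^\top\hat Bg_{a'})$, $\hat b_c=(g_a^\top\hat BY_c)_a$ and
> $$\hat\Gamma_{cc'}=Y_c^\top\hat BY_{c'}-\hat b_c^\top\hat G^{-1}\hat b_{c'}.$$
> Apply [AN06] to $\hat\Gamma$. If one of the two sign vectors, say $\sigma$, has $\sigma^\top\hat\Gamma\sigma\ge2\delta^2$, append the probe $Y_\sigma=\sum_c\sigma_cY_c$. Otherwise fail.
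>
> The algorithm aborts if it has more than $R$ probes, or if their estimated Gram matrix is not positive definite.

## 3 Proof of the Upper Bounds

**Definition 3.1.** Let $y$ be a list in $V=\mathbb R^k\subseteq\mathbb R^R$, padded with zeros as needed. We say that $B$ *$(\eta,N_0)$-fits* $y$ if, after relabeling and padding, it has word vectors whose sum $\mathbf e$ is the first basis vector and which satisfy, with $w_i=P_V^\perp x_i$,
$$\text{(F1) }\sum_i|P_Vx_i-y_i|\le\eta,\qquad\text{(F2) }\sum_v\Big|\sum_{i:y_i=v}w_i\Big|\le\eta,\qquad\text{(F3) }\sum_{i:\rho_i\ge1/N_0}|w_i|\le\eta.$$

**Proposition 3.2.** *Fix $R$ and $\eta>0$. For large $M$, with probability at least $0.9$, Algorithm 1 uses $O_{R,\eta}(N_0)$ samples and returns a list that $B$ $(\eta,N_0)$-fits.*

We fix a small $\delta\in(0,1/10)$ and prove this with $\eta=O_R(\sqrt\delta)$. Here $O_R$ hides factors that depend only on $R$. The notation $o(1)$ refers to $M\to\infty$ with $R,\delta$ fixed, uniformly in $B$ and $N_0$.

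### 3.1 Binning

Put $\mu=\delta^R(9R)^{-R/2}$ and $\tau=\delta\mu$. The scales are $r_s=e^{s\delta}\delta/M$, from $s=0$ up to the first $s$ with $r_s\ge2M^{-1/2}$. Choose a smooth $\chi\ge0$, supported in $[e^{-\delta},e^\delta]$, with $\sum_{s\in\mathbb Z}\chi(e^{-s\delta}\lambda)=1$ for all $\lambda>0$.

For each $k\le R$, choose a finite continuous partition of unity $(\varphi_b)$ on $[-3,3]^k$, where $\varphi_b$ is supported within distance $\tau$ of a point $\zeta_b$ of the cube. By the Weierstrass theorem there are polynomials $q_b$ with $\sum_b|q_b-\varphi_b|\le\tau$ on the cube. Let $D\ge1$ bound all their degrees. The number of bins is $n_{\rm bin}=O(\log M)$.

Apply Lemma A.1 with $\tau'=\tau(1-e^{-\delta})/2$. It gives a constant $K$ and, for each $t\ge K$, a function $h$ with $|h|\le e^{Kt}$. Write $\Phi(\lambda)=\mathbb E\,h(\mathrm{Poi}(\lambda/t))$. Summing two geometric series gives $\sum_s|\Phi(\rho/r_s)-\chi(\rho/r_s)|\le\tau$. Hence, for all $\rho>0$ and $z\in[-3,3]^k$,
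$$\sum_{s,b}\big|\Phi(\rho/r_s)q_b(z)-\chi(\rho/r_s)\varphi_b(z)\big|\le3\tau.\tag{5}$$

Take $t=\gamma\log M$ with $\gamma=1/(20R^2(K+1)D^R)$, and put $\Lambda=M^{1/(20R)}$. If the current probes are bounded by $M^a$ with $a\ge0$, then $n_{\rm bin}|Y_c|\le M^{(K+1)\gamma+aD}$ for large $M$. The probes from Step 1 are bounded by 1, and Step 2 runs at most $R$ times. So we always have
$$\|g_a\|_\infty\le\Lambda,\qquad\|Y_c\|_\infty\le\Lambda/n_{\rm bin}.\tag{6}$$
Each run of Step 2 draws a Poisson number of samples of mean $\sum_s1/(tr_s)=O(M/\log M)$. There are at most $R+3$ batches. The sample bound therefore holds with probability $1-o(1)$.

By a Chernoff bound, a word with $\rho_i\ge1/N_0$ is missing from $\mathcal H$ with probability at most $e^{-C_0/8}$. For large $C_0$, Markov's inequality shows that these missing words have total mass at most $\delta$ with probability $0.99$. Also $|\mathcal H|\le2N_0$, $|\mathcal A|\le\sqrt M$ and $\mathcal A\subseteq\mathcal H$. With probability $1-o(1)$, every word outside $\mathcal A$ has $\rho_i\le2M^{-1/2}$. We condition on these events. By (1),
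$$\sum_{i\notin\mathcal A}|x_i|^2\le2RM^{-1/2}.\tag{7}$$

### 3.2 Growing the subspace

Call the probes *well spread* if each $v_a$ has length at most 3 and distance at least $\delta$ from the span of its predecessors. In that case $k\le R$, and their Gram matrix $G$ has determinant at least $\delta^{2R}$ and trace at most $9R$. Its least eigenvalue is therefore at least $\mu^2$.

**Lemma 3.3.** *There is $\delta_0=\delta_0(R,\delta)>0$ with the following property. Suppose that the probes are well spread and $|m(Y_\sigma)|\le3$ for all sign vectors $\sigma$. Suppose also that $|f^\top(\hat B-B)f'|\le\delta_0$ for all $f,f'$ among the probes and the $Y_\sigma$. If Extend succeeds, the probes remain well spread. If it fails, then $\sum_c|P_V^\perp m(Y_c)|=O_R(\delta)$.*

*Proof.* Define $\Gamma$ as $\hat\Gamma$ was defined, with $B$ in place of $\hat B$. By (4), it is the Gram matrix of the vectors $P_V^\perp m(Y_c)$. The number $\sigma^\top\Gamma\sigma'$ is a fixed rational function of the inner products among $m(Y_\sigma),m(Y_{\sigma'}),v_1,\dots,v_k$. These inner products are bounded by 9, and $G\succeq\mu^2I$. So, for small $\delta_0$, $\hat G$ is positive definite and $|\sigma^\top(\hat\Gamma-\Gamma)\sigma'|\le\delta^2$ for all $\sigma,\sigma'$.

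On success, $|P_V^\perp m(Y_\sigma)|^2\ge\delta^2$, as required. On failure, Cauchy–Schwarz for $\Gamma$ shows that the returned pair has $\sigma^\top\hat\Gamma\sigma'\le4\delta^2$. By the approximation guarantee, $|\sum_c\sigma_cP_V^\perp m(Y_c)|$ is at most an absolute constant times $\delta$ for every $\sigma$. Choose the signs according to each of the $R$ coordinates in turn, and add the resulting bounds. ∎

In Step 1, the probes and the $Y_\sigma$ belong to a family of at most $2^{2N_0}+1$ functions bounded by 1. For large $C_0$, Hoeffding's inequality and a union bound give the hypotheses of the lemma with probability $1-o(1)$. Since $V$ only grows, at all later times
$$\sum_{i\in\mathcal H}|P_V^\perp x_i|=O_R(\delta).\tag{8}$$

For Step 2, put $\xi_k=M^{-1/6}(2R\Lambda)^{k-1}$, so that $\xi_{R+1}=o(1)$. We maintain the following invariant, which holds trivially after Step 1.

> $(*)$ When there are $k$ probes, each $v_a$ is within $\xi_k$ of $m(\bar g_a)$ for some $\bar g_a$ with $\|\bar g_a\|_\infty\le2$.

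Let $z_i=(\langle u_i,v_a\rangle)_{a\le k}$ and $\mathcal U=\{i:z_i\notin[-3,3]^k\}$. The ideal indicator of the bin $c=(s,b)$ is $f_c(i)=\chi(\rho_i/r_s)\varphi_b(z_i)$, set to zero on $\mathcal A\cup\mathcal U$.

**Lemma 3.4.** *Suppose that a run of Step 2 starts with well spread probes satisfying $(*)$. Then $\sum_{i\in\mathcal U}|x_i|=o(1)$. With probability $1-o(1)$, the hypotheses of Lemma 3.3 hold, $(*)$ is preserved, and*
$$\sum_c|m(Y_c)-m(f_c)|\le3\tau\sqrt R+o(1).\tag{9}$$

*Proof.* Condition on the past. By (4), $|\langle u_i,m(\bar g_a)\rangle|\le2$. Thus $i\in\mathcal U$ implies $|u_i|\xi_k>1$, and (1) gives $\sum_{i\in\mathcal U}|x_i|\le R\xi_k$.

For $i\notin\mathcal A$, the count $X$ is Poisson with mean $\rho_i/(tr_s)$. Given $X$, the words $j_1,j_2,\dots$ are independent, and $g_a(j_\ell)$ has mean $z_{i,a}$. Hence
$$\mathbb EY_c(i)=\Phi(\rho_i/r_s)\,q_b(z_i).$$
For fixed $c$, Poissonization makes the $Y_c(i)$ independent over $i$. By (6) and (7),
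$$\mathbb E\sum_c|m(Y_c-\mathbb EY_c)|\le\Lambda\sqrt{2R}\,M^{-1/4}=o(M^{-1/6}).$$
Let $\bar Y_c$ equal $\mathbb EY_c$ outside $\mathcal U$, and zero on $\mathcal U$. With probability $1-o(1)$,
$$\sum_c|m(Y_c)-m(\bar Y_c)|\le M^{-1/6}+\Lambda R\xi_k\le\xi_{k+1}.$$

By (5), $\sum_c|\bar Y_c(i)-f_c(i)|\le3\tau$ for every $i$. With (1), this proves (9). It also shows that $\sum_c\sigma_c\bar Y_c$ is bounded by 2 for every $\sigma$. So every candidate probe $Y_\sigma$ satisfies $(*)$ with $\xi_{k+1}$, and $|m(Y_\sigma)|\le3$.

Finally, there are $O(\log^2M)$ pairs $f,f'$ among the probes and the $Y_c$. For each pair, $f^\top\hat Bf'$ has standard deviation at most $\Lambda^2/\sqrt n$. The sum of all the errors is thus $o(1)$ with probability $1-o(1)$, and this sum bounds the error for every choice of signs. ∎

By induction, with probability $1-o(1)$ the algorithm reaches Step 3 with well spread probes. From now on $V,z_i,f_c$ and $Y_c$ refer to the last run of Step 2. Extend failed in that run, so Lemma 3.3 and (9) give
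$$\sum_c|P_V^\perp m(f_c)|=O_R(\delta).\tag{10}$$

### 3.3 Reading off the word vectors

*Proof of Proposition 3.2.* Let $G=TT^\top$ be the Cholesky factorization. Choose orthonormal coordinates in which $v_a$ is the $a$th row of $T$. Then $V=\mathbb R^k$, the vector $\mathbf e=v_1$ is the first basis vector, $P_Vu_i=T^{-1}z_i$, and $\|T^{-1}\|\le1/\mu$.

In the last batch, $(\hat Bg_a)_i$ has variance at most $\Lambda^2\rho_i/n$. Its expected error, summed over $i\in\mathcal A$, is at most $\Lambda\sqrt{|\mathcal A|/n}=o(1)$. As in Lemma 3.4, with probability $1-o(1)$ we also have $\hat T=T+o(1)$ and $\sum_c|Y_c^\top(\hat B-B)\mathbf 1|=o(1)$. So the words of $\mathcal A$, matched to their own list entries, contribute $o(1)$ to (F1).

For the analysis, assign each other word independently to bin $c$ with probability $f_c(i)$, and to no bin with the remaining probability. Let $S_c$ be the set assigned to $c$. By (7), the expectation of $\sum_c|m(\mathbf 1_{S_c})-m(f_c)|$ is $o(1)$. Fix an assignment for which this sum is at most its expectation. A word is unassigned only if it lies in $\mathcal U$ or has $\rho_i<\delta/M$. Thus the unassigned words have mass at most $\delta+o(1)$.

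If $i\in S_c$ and $c=(s,b)$, then $|\rho_i-r_s|\le2\delta\min(\rho_i,r_s)$ and $|P_Vu_i-T^{-1}\zeta_b|\le\tau/\mu=\delta$. For large $M$ it follows that
$$|P_Vx_i-y_c|\le6\delta|x_i|.\tag{11}$$

Next we compare the counts. We have
$$r_s\big|n_c-|S_c|\big|\le r_s+|Y_c^\top\hat B\mathbf 1-\rho(S_c)|+2\delta r_s|S_c|.$$
Over all bins, the first terms sum to $o(1)$. By (9), the second terms sum to at most $3\tau\sqrt R+o(1)$. Put $\ell_c=\max(r_s,|y_c|)$. Then $\ell_c/r_s\le4\sqrt R/\mu$, and $\ell_c\le2|x_i|$ for $i\in S_c$. Multiplying by $\ell_c/r_s$ and summing gives
$$\sum_c\ell_c\big|n_c-|S_c|\big|\le12R\delta+4\sqrt R\,\delta+o(1).\tag{12}$$

Match $\min(n_c,|S_c|)$ words of $S_c$ to copies of $y_c$. Match the remaining copies to null words, and all remaining words to zero vectors. By (12), the remaining copies have total length $O_R(\delta)$, and the remaining words have mass $O_R(\delta)$. By (1), the vectors of those words have total length $O_R(\sqrt\delta)$. With (11), this proves (F1).

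By the triangle inequality, the sum in (F2) is at most
$$\sum_c|P_V^\perp m(\mathbf 1_{S_c})|+\sum_{i\in\mathcal A}|w_i|+2\sum_{i\text{ remaining}}|x_i|.$$
This is $O_R(\sqrt\delta)$ by (10) and (8). Finally, (F3) follows from (8), since the words missed by $\mathcal H$ contribute at most $\sqrt{R\delta}$. ∎

### 3.4 Rounding to exact twins

**Proposition 3.5.** *For every $R$ and $\epsilon>0$ there are $\eta>0$ and $C_1$ with the following property. If $B^1,B^2\in\mathcal B_{M,R}$ both $(\eta,N_0)$-fit the same list $y$ in $\mathbb R^k$, then there are $(N_0/C_1)$-twins $\tilde B^1,\tilde B^2\in\mathcal B_{M,R}$ with $\|\tilde B^\nu-B^\nu\|_1\le\epsilon$ for $\nu=1,2$. Their common average is within $\epsilon$ of $\mathrm{Gram}(y)$.*

*Proof.* A superscript $\nu$ marks quantities belonging to $B^\nu$. Let $\beta\in(0,1/10)$ be small in terms of $R$ and $\epsilon$. Put $J=\lceil4R/\beta^3\rceil$ and $\eta=\beta^4/8^J$.

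*Truncation.* By (1),
$$\sum_{a=1}^J2^a\sum_\nu\sum_{i:|u_i^\nu|>2^a}|x_i^\nu|\le2\sum_{\nu,i}|u_i^\nu||x_i^\nu|\le4R.$$
So some $L\in\{2,4,\dots,2^J\}$ satisfies $\sum_\nu\sum_{i:|u_i^\nu|>L}|x_i^\nu|\le\beta^3/L$.

Discard word $i$ if, for some $\nu$, it is null, or $|u_i^\nu|>L$, or $|P_Vx_i^\nu-y_i|>\beta\rho_i^\nu/L$. By (F1), the words discarded on account of $\nu$ have $\rho^\nu$-mass at most $\beta^3/L^2+\eta L/\beta\le2\beta^3/L^2$. Also by (F1), the two marginal vectors differ by at most $2\eta$ in $\ell_1$. So all the discarded words have mass at most $5\beta^3/L^2$ under either matrix. Treating those with $|u_i^\nu|>L$ separately, we get
$$\sum_{i\text{ discarded}}|x_i^\nu|\le6\beta^3/L.$$

*The partition.* For each remaining word, $p_i=\langle y_i,\mathbf e\rangle$ is within a factor 2 of both marginals. Make $i$ a singleton if $p_i\ge2/N_0$, and group the other remaining words by the value of $y_i$. Let $\bar w_i^\nu$ be the mean of $w^\nu$ over the class of $i$. By (F2) and (F3),
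$$\sum_i|\bar w_i^\nu|\le2\eta+6\beta^3/L\le7\beta^3/L.$$
Discard also every class on which $|\bar w_i^\nu|>\beta p_i/L$ for some $\nu$. These classes have mass at most $28\beta^2$, so by (1) their vectors have total length $O_R(\beta)$.

*The new vectors.* Each discarded word becomes a singleton with $\tilde x_i^\nu=0$. For the other words, put
$$a_i^\nu=y_i+w_i^\nu-\bar w_i^\nu,\qquad\tilde x_i^\nu=a_i^\nu+14\beta p_i\mathbf e .$$
We have $|a_i^\nu-x_i^\nu|\le3\beta\rho_i^\nu/L$ and $|x_i^\nu|\le L\rho_i^\nu$. Since $B^\nu$ is nonnegative,
$$\langle a_i^\nu,a_j^\nu\rangle\ge-7\beta\rho_i^\nu\rho_j^\nu\ge-28\beta p_ip_j.$$
Since $\langle a_i^\nu,\mathbf e\rangle=p_i$, it follows that $\langle\tilde x_i^\nu,\tilde x_j^\nu\rangle\ge0$. Moreover, $\sum_i|\tilde x_i^\nu-x_i^\nu|=O_R(\beta)$.

On a retained class, the mean of $\tilde x^\nu$ is $y_i+14\beta p_i\mathbf e=P_V\tilde x_i^\nu$, which does not depend on $\nu$. In particular, the two families have the same sum $\tilde{\mathbf e}$, and $|\tilde{\mathbf e}-\mathbf e|=O_R(\beta)$. Put $\tilde B^\nu=\mathrm{Gram}(\tilde x^\nu)/|\tilde{\mathbf e}|^2$. These matrices lie in $\mathcal B_{M,R}$, because null words remain null. By (3), the partition is equitable for both and gives them the same average. The distance bounds follow from (2) and (F1) for small $\beta$.

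Finally, a word in a non-singleton class has marginal at most $|\tilde x_i^\nu|/|\tilde{\mathbf e}|\le12L/N_0$. So $C_1=12\cdot2^J$ suffices. ∎

### 3.5 Completing the proofs

If $M$ is bounded in terms of the parameters, take $C$ large enough that the empirical matrix is accurate. Both upper bounds are then immediate, using the partition into singletons. Otherwise, run Algorithm 1 with $N_0=N/C_2$, where $C_2N_0$ is the sample bound in Proposition 3.2, and take $C\ge C_1C_2$.

Theorem 1.3 follows from Proposition 3.5 with $B^1=B^2=B$.

For the upper bound in Theorem 1.2, apply Proposition 3.5 with an accuracy $\epsilon'$ satisfying $\kappa(\epsilon')\le\epsilon$. The values of $F$ on the matrices that fit $y$ then lie in an interval of length at most $\omega_F(N/C)+2\epsilon$. Return its midpoint. With probability at least $0.9$, the true matrix fits $y$. ∎

## A Auxiliary Lemma

**Lemma A.1.** *Let $\chi$ be smooth and compactly supported in $(0,\infty)$, let $D\ge1$ be an integer, and let $\tau'>0$. There is $K$ such that, for each $t\ge K$, some $h:\mathbb Z_{\ge0}\to\mathbb R$ vanishes below $D$, satisfies $|h|\le e^{Kt}$, and has*
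$$|\mathbb E\,h(\mathrm{Poi}(\lambda/t))-\chi(\lambda)|\le\tau'\min(\lambda,1/\lambda)\qquad\text{for all }\lambda>0.$$

*Proof.* The function $\psi(z)=\chi(z^2)z^{-2D}$ is an even Schwartz function. Multiplying its Fourier transform by wider and wider even smooth cutoffs gives convergence in the Schwartz topology. So there are $A$ and a real integrable $\theta$ such that $\psi_A(z)=\int_{-A}^A\theta(\xi)\cos(\xi z)\,d\xi$ satisfies
$$|\psi_A(z)-\psi(z)|\le\tfrac12\tau'(1+z^2)^{-D-1}.$$
Expand $\psi_A(z)=\sum_ja_jz^{2j}$, where $|a_j|\le\|\theta\|_1A^{2j}/(2j)!$. Define $h(j+D)=a_j(j+D)!\,t^{j+D}$. Using $(j+D)!\le2^{j+D}j!\,D!$ and $(2j)!\ge(j!)^2$, we get
$$|h|\le\|\theta\|_1D!\,(2t)^De^{2A^2t}.$$
Summing against the Poisson weights gives $\mathbb E\,h(\mathrm{Poi}(\lambda/t))=e^{-\lambda/t}\lambda^D\psi_A(\sqrt\lambda)$. This differs from $\chi(\lambda)$ by at most
$$\tfrac12\tau'\lambda^D(1+\lambda)^{-D-1}+\lambda|\chi(\lambda)|/t.$$
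For large $t$, each term is at most $\frac12\tau'\min(\lambda,1/\lambda)$. ∎

## B Sample Complexity Lower Bound

Let $\mathcal P$ be equitable for $B$, and let $\mathcal L$ be the union of its non-singleton classes. Suppose that $\rho_i\le1/(40RN)$ on $\mathcal L$. Independently for each word $i$, choose $\pi(i)$ uniformly from the class of $i$. Define $B_\pi\in\mathcal B_{M,R}$ by
$$(B_\pi)_{ij}=B_{\pi(i)\pi(j)}/Z_\pi,\qquad Z_\pi=\Big|\sum_ix_{\pi(i)}\Big|^2 .$$
By (3), the projection of $\sum_ix_{\pi(i)}$ onto $V$ is $\mathbf e$. Hence $Z_\pi\ge1$.

**Lemma B.1.** *The law of $N$ samples from the random matrix $B_\pi$ is within total variation distance $1/19$ of the law of $N$ samples from $B^{\mathcal P}$.*

*Proof.* Given a sequence of pairs $(i_a,j_a)$, form an undirected multigraph on $\mathcal L$ from those pairs with both words in $\mathcal L$. Loops and repeated edges count as cycles.

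Suppose that this multigraph is a forest. If $i$ or $j$ is a singleton, equitability gives $B_{\pi(i)\pi(j)}=B^{\mathcal P}_{ij}$. If $j$ is a leaf with neighbor $i$, averaging $B_{\pi(i)\pi(j)}$ over $\pi(j)$ gives $B^{\mathcal P}_{ij}$, whatever the value of $\pi(i)$. Removing leaves one at a time, we obtain
$$\mathbb E\prod_a(B_\pi)_{i_aj_a}\le\mathbb E\prod_aB_{\pi(i_a)\pi(j_a)}=\prod_aB^{\mathcal P}_{i_aj_a}.$$
The total variation distance is therefore at most the probability that the sample from $B_\pi$ contains a cycle.

The expected number of cycles of length $\ell\ge1$ is at most
$$(2N)^\ell\sum_{\text{distinct }i_1,\dots,i_\ell\in\mathcal L}\mathbb E\prod_{a\bmod\ell}B_{\pi(i_a)\pi(i_{a+1})}\le(2N)^\ell\,\mathrm{tr}\big(B_{\mathcal L\times\mathcal L}^{\,\ell}\big).$$
The inequality uses independence and $\sum_i\Pr(\pi(i)=j)=1$. The matrix $B_{\mathcal L\times\mathcal L}$ has rank at most $R$ and row sums at most $1/(40RN)$. Summing over $\ell$ gives at most $R\sum_{\ell\ge1}(20R)^{-\ell}\le1/19$. ∎

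**Lemma B.2.** *For $N$ large in terms of $R$ and $\epsilon'>0$, with probability at least $0.99$ the matrix $B_\pi$ is within $\epsilon'$ of a relabeling of $B$.*

*Proof.* On $\mathcal L$ we have $|x_i|^2=B_{ii}\le\rho_i\le1/N$. Cut the punctured ball of radius $N^{-1/2}$ into dyadic shells. Cut each shell into $K'=K'(R,\beta)$ pieces, each of diameter at most $\beta$ times the inner radius of the shell.

For a piece $Q$, let $r_Q$ be the outer radius of its shell. Let $n_Q$ and $n_Q'$ count the $i\in\mathcal L$ with $x_i\in Q$ and with $x_{\pi(i)}\in Q$, respectively. The count $n_Q'$ is a sum of independent indicators, with mean $n_Q$ and variance at most $n_Q$.

Match the two families of vectors within pieces as far as possible, and match the rest arbitrarily. Singletons and null words are matched to themselves. By (1), the expected sum of distances is at most
$$\beta\sqrt R+\sum_Qr_Q\sqrt{n_Q}\le\beta\sqrt R+\Big(\sum_Qr_Q\Big)^{1/2}\Big(\sum_Qr_Qn_Q\Big)^{1/2}\le\beta\sqrt R+2\big(K'\sqrt{R/N}\big)^{1/2}.$$
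Take $\beta$ small and then $N$ large. Apply Markov's inequality and (2), noting that normalizing by $Z_\pi$ at most doubles the distance. ∎

*Proof of the lower bound in Theorem 1.2.* Let $B,B'$ be $40RN$-twins with common average $\bar B$. Consider an estimator that has error at most $\alpha$ with probability $2/3$ on all of $\mathcal B_{M,R}$, and run it on $N$ samples from $\bar B$. Choose $\epsilon'$ with $\kappa(\epsilon')\le\epsilon$. By the two lemmas, the estimate is within $\alpha+\epsilon$ of $F(B)$ with probability at least $2/3-0.01-1/19>1/2$. The same holds for $F(B')$. Hence $|F(B)-F(B')|\le2\alpha+2\epsilon$. ∎

## C Proofs of the Consequences

Every score satisfies
$$\rho\,|\phi(\log\rho)-\phi(\log\rho')|\le4|\rho-\rho'|,\tag{13}$$
as one sees by considering whether $|\rho-\rho'|\le\rho/2$.

*Proof of Corollary 1.4.* Apply Theorem 1.3 with accuracy $\epsilon'<\min(\epsilon/2,\alpha/(9R))$. By (13), replacing $B$ and its marginals by those of $\tilde B$ changes each entry of the score matrix by at most $9\epsilon'$. So that matrix remains nonsingular. Marginals are constant on the classes of $\mathcal P$, so the class means of the word vectors of $\tilde B$ span $\mathbb R^R$. By (3), $\tilde B^{\mathcal P}=\tilde B$. ∎

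*Proof of Corollary 1.6.* In the first case $\omega_F=0$. Otherwise, fix $B$ on $M_1$ words and an equitable $\mathcal P$ with $|F(B)-F(B^{\mathcal P})|=\Delta>0$. Split every word of both matrices into $q=\lfloor M/M_1\rfloor$ copies. The results are $q$-twins, so for large $M$ the error from $\lfloor q/(40R)\rfloor$ samples is at least $\Delta/4$. For the upper bound, $N$-twins agree on all pairs of words of marginal above $1/N$. Hence $\omega_F(N)\le\kappa(4M/N)$. ∎

*Example 1.* The property is 1-Lipschitz. Given an equitable partition and a set $S$, let $\alpha_c$ be the fraction of class $c$ that lies in $S$. The mass of $(S\cap c)\times(S\cap c')$ is at most $\min(\alpha_c,\alpha_{c'})$ times that of $c\times c'$. So the union of the classes whose $\alpha_c$ exceeds a uniform threshold in $[0,1]$ is, in expectation, at least as good as $S$. The optimum thus depends only on the average, and $\omega_F=0$. This is an instance of the reduction of linear programs by color refinement [GKMS14].

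*Example 2.* Mutual information is $\sum_{ij}\rho_i\rho_jf(B_{ij}/(\rho_i\rho_j))$ with $f(x)=x\log x$. For any $\beta>0$, approximate $f$ within $\beta(1+x^2)$ by a continuous function with finitely many linear pieces. The resulting property is Lipschitz. It differs from mutual information by at most $\beta(1+R)$, because $\sum_{ij}B_{ij}^2/(\rho_i\rho_j)\le R$. So mutual information has a modulus independent of $M$, and it is scale-free. It differs between $\mathrm{diag}(1/2,1/2)$ and its average over a single class.

*Example 3.* For $M/\log M\le K\le M$, take
$$F(B)=\sum_{ij}\psi(K\rho_i)\psi(K\rho_j)\,|B_{ij}-\rho_i\rho_j|,\qquad\psi=\min(1,\log^+).$$
This is Lipschitz by (13), and $\omega_F(K)=0$. Two equally likely, disjoint uniform topics of $\lfloor K/6\rfloor$ words each give $F=1$. The uniform matrix on the same words gives $F=0$, and the two matrices are $2\lfloor K/6\rfloor$-twins. The sample complexity is therefore $\Theta(K)$.

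*Proof of Proposition 1.5.* The bigram matrix is $B=\rho\rho^\top+\frac18dd^\top$, where $d=p-q$. For the scores $1$ and $\phi$, the matrix in Corollary 1.4 has determinant at least $\alpha^2/8$ and trace at most 2. Its least eigenvalue is thus at least $\alpha^2/16$.

We first simulate independent bigrams. Cut $2n$ observations into $n$ consecutive pairs, keep each pair with a small constant probability $\beta$, and shuffle. Let $n_{ab}$ count the pairs with hidden states $(a,b)$. It has mean at least $n/8$ and variance $O(n)$. Given the hidden states, the numbers kept are independent $\mathrm{Bin}(n_{ab},\beta)$ variables, each within total variation distance $\beta$ of $\mathrm{Poi}(\beta n_{ab})$ [BH84]. Poisson laws with means $\lambda,\lambda'$ are within distance $|\sqrt\lambda-\sqrt{\lambda'}|$. So the kept pairs are within distance $O(\sqrt\beta)$ of $\mathrm{Poi}(\beta n)$ independent draws from $B$.

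With $n=O(M/\log M)$ we can therefore apply Corollary 1.4 at any fixed accuracy $\epsilon'$. We can also estimate the entropy $H(\rho)$ within $\epsilon/2$, which takes $O_\epsilon(M/\log M)$ independent draws from $\rho$ [VV11a].

Choose any $p',q'$ whose bigram matrix is within $\epsilon'$ of the recovered matrix, up to relabeling. Then $\|\rho-\rho'\|_1$ and $\|dd^\top-d'd'^\top\|_1$ are $O(\epsilon')$. Multiply the latter difference by the sign vector of $d$ on one side, and then on both sides. Since $\|d\|_1\ge\alpha$, this gives $\min_\pm\|d\pm d'\|_1=O(\epsilon'/\alpha^2)$. So $(p',q')$ approximates $(p,q)$, up to relabeling words and swapping states.

It remains to check continuity. For hidden states $Z$ and observations $O$, the entropy rate is
$$H(\rho)-\log2+H(Z_1\mid O_1)+\lim_{m\to\infty}\tfrac1m\big(H(Z_{1:m})-H(Z_{1:m}\mid O_{1:m})\big).$$
Suppose that both emission distributions move by at most $\theta$ in total variation. Couple the two processes with the same hidden states, so that their observations agree except at times flagged independently with probability $\theta$. Given the flags and the hidden states at the flagged times, the two conditional entropies of $Z_{1:m}$ are equal. This extra information has entropy at most $m(H_2(\theta)+\theta\log2)$, where $H_2$ is the binary entropy. So all terms other than $H(\rho)$ are uniformly continuous in $(p,q)$, independently of $M$. Evaluating them at $(p',q')$ and adding the estimate of $H(\rho)$ completes the proof. ∎
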